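# Counting the Minimum-Uncertainty Signals in Pairs of Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-zero signal with $A$ non-zero coefficients in one orthonormal basis of $\mathbb C^N$ and $B$ in another satisfies $AB\ge 1/M^2$, where $M$ is the coherence of the two bases. We ask how many signals can attain this bound. For every pair of bases and all $A,B$ with $AB=1/M^2$, we prove that there are at most $N\binom{\log_2 AB}{\log_2 A}_2$ such signals up to scaling, where the Gaussian binomial coefficient is extended to real arguments. For $A,B\ge3$, equality holds exactly when the pair is, up to ordering and phases, a direct sum of copies of the spike–Walsh pair of order $AB$. We also bound the ambiguity of sparse representations with $1/M$ terms, and show that the leading exponent of the count is stable when $AB$ is slightly larger than $1/M^2$.

## 1 Introduction

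Let $\Phi=[\phi_1\cdots\phi_N]$ and $\Psi=[\psi_1\cdots\psi_N]$ be orthonormal bases of $\mathbb C^N$; real bases are a special case. A non-zero signal $S$ has two expansions
$$S=\Phi\alpha=\Psi\beta .$$
We say that $S$ has *type* $(A,B)$ if $\|\alpha\|_0=A$ and $\|\beta\|_0=B$. Elad and Bruckstein [1] proved the uncertainty principle
$$AB\ge \frac1{M^2},\qquad M=\max_{i,j}|\langle\phi_i,\psi_j\rangle| .$$
They deduced that a representation in the dictionary $[\Phi\ \Psi]$ with fewer than $1/M$ terms is the unique sparsest one.

Call $S$ *extremal* if $AB=1/M^2$. Let $n(A,B)$ be the number of signals of type $(A,B)$, with proportional signals counted once. The uncertainty principle limits the support sizes using nothing about the bases except $M$. Can the number of extremal signals be limited in the same generality, and which pair has the most?

These signals occur in several settings. They are exactly the equality cases of the Maassen–Uffink inequality for Shannon entropies [4, Theorem IV.1]. When $M=1/\sqrt N$, they are exactly the pure states with a non-negative Kirkwood–Dirac distribution [5, Corollary 1]. Their abundance for spikes and Walsh functions is the source of the lower bound of Błasiok et al. [6] for subsampled Hadamard matrices.

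The form of a single extremal signal is known for arbitrary bases [3, 4]. The whole collection is known for spikes and the characters of a finite abelian group, where it consists of the translated and modulated indicators of subgroups ([2] for cyclic groups; see [4, Corollary IV.2] in general). Counting them then amounts to counting subgroups, and a group of order $N$ has at most $N^{(1/4+o(1))\log N}$ subgroups [7]. Here and below, $\log$ is to base 2.

A general pair of bases comes with no group. Maurey's sampling method, as used in [9], gives related covering bounds of order $N^{O(\log N)}$, with an unspecified constant in the exponent. We know of no earlier sharp count for general pairs.

To state our bound, put
$$\Pi(t)=\prod_{m\ge1}\Big(1-\frac{2^{-m}}t\Big),\qquad G(A,B)=2^{\log A\,\log B}\,\frac{\Pi(A)\Pi(B)}{\Pi(1)\Pi(AB)} .$$
For $A=2^a$ and $B=2^b$ with integers $a,b\ge0$, this is the Gaussian binomial $\binom{a+b}{a}_2$, the number of $a$-dimensional subspaces of $\mathbb F_2^{a+b}$.

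Our main result is that every pair of orthonormal bases satisfies
$$n(A,B)\le N\,G(A,B)\qquad\text{whenever } AB=1/M^2 .$$
Spikes and Walsh functions attain this bound for all extremal types at once. Conversely, equality for a single type with $A,B\ge3$ forces the pair to be a direct sum of spike–Walsh pairs, up to ordering and phases. Thus the group $\mathbb F_2^k$ can be recovered from the count alone.

These results are proved in Sections 2–5. Section 6 applies them to representations with $1/M$ terms. Section 7 gives a slightly weaker count for $AB\le(1+\varepsilon)/M^2$ with $\varepsilon$ small.

## 2 The Basic Structure of Extremal Signals

We first recall the equality case of the proof in [1]; see also [3, 4]. Write
$$U=\Phi^*\Psi,\qquad Q=1/M^2 .$$
Then $U$ is unitary, $\alpha=U\beta$, and $Q\le N$. Each row and each column of $U$ has at most $Q$ entries of modulus $M$.

Let $\|S\|_2=1$, and let $I$ and $J$ be the supports of $\alpha$ and $\beta$. Let $\sigma$ and $\tau$ be their vectors of phases, set to zero off the supports. We have
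$$1=\sum_{i\in I}\sum_{j\in J}\bar\alpha_iU_{ij}\beta_j\le M\|\alpha\|_1\|\beta\|_1\le M\sqrt{AB}. \tag{1}$$
If $AB=Q$, both inequalities are equalities, and so
$$\alpha=\frac{\sigma}{\sqrt A},\qquad\beta=\frac{\tau}{\sqrt B},\qquad U_{ij}=M\sigma_i\bar\tau_j\quad(i\in I,\ j\in J). \tag{2}$$

Call a rectangle $I\times J$ of area $Q$ a *block* if $U$ has the form in (2) on it, for some unimodular $\sigma_i,\tau_j$. Given a block, the unit vectors in (2) satisfy $\alpha^*U\beta=1$, and hence $\alpha=U\beta$. The block determines them up to a common phase. Therefore, when $AB=Q$, the number $n(A,B)$ is the number of $A\times B$ blocks.

Fix $A,B$ with $AB=Q$, and an entry $(i_0,j_0)$ of modulus $M$, which we call the *pivot*. Multiplying basis vectors by phases does not change the blocks, so we may make row $i_0$ and column $j_0$ non-negative. A block has rank one. Hence every block containing the pivot now has all its entries equal to $M$, and
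$$\frac{\mathbf 1_I}{\sqrt A}=U\,\frac{\mathbf 1_J}{\sqrt B}. \tag{3}$$
In particular, each of $I,J$ determines the other.

We need two consequences of (3). Since $U$ preserves inner products, any two $A\times B$ blocks through the pivot satisfy
$$\frac{|I\cap I'|}{A}=\frac{|J\cap J'|}{B}. \tag{4}$$
Also, applying $U^*$ to (3) gives $\sum_{i\in I}U_{ij}=0$ for $j\notin J$. All terms have modulus at most $M$, so
$$\#\{i\in I:U_{ij}=M\}\le A/2\qquad(j\notin J). \tag{5}$$

As an example, take the spike–Walsh pair. Here $N=Q=2^k$ and $U$ is
$$W_k=2^{-k/2}\big((-1)^{i\cdot j}\big)_{i,j\in\mathbb F_2^k}.$$
A block through $(0,0)$ has $J\subseteq I^\perp$ and $|I||J|=2^k$. These blocks are therefore exactly the rectangles $V\times V^\perp$, with $V$ a subspace. Translating the row and column indices changes only the signs of rows and columns, so every entry lies in the same number of blocks. There are $N^2$ entries and each block contains $N$ of them. Thus this pair has
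$$n(2^a,2^{k-a})=N\binom ka_2 . \tag{6}$$

## 3 The Gaussian Binomial with Real Arguments

In the Walsh example, requiring the subspace $V$ to contain one more independent vector halves the set of columns available to $V^\perp$. For a general pair, some rows may remove far fewer columns than others. To handle this we need a convexity property of $G$ between the powers of two.

Fix $B\ge2$ and write $g(y)=G(y,B)$ for real $y\ge1/2$. Then $g(1/2)=0$ and $g(1)=1$. The identity $\Pi(t/2)=(1-1/t)\Pi(t)$ gives
$$g(y/2)=\frac{y-1}{By-1}\,g(y)\qquad(y\ge1). \tag{7}$$
With $b=\log B\ge1$ and a constant $c>0$, we can write
$$g(y)=c\,\big(y-\tfrac12\big)\,y^{b-1}\prod_{m\ge1}\frac{y-2^{-m-1}}{y-2^{-m}/B}.$$
For $y>1/2$ define
$$u=\frac1{y-1/2},\qquad s_m=\frac1{y-2^{-m-1}},\qquad t_m=\frac1{y-2^{-m}/B},$$
$$R_k=\frac{b-1}{y^k}+\sum_{m\ge1}(s_m^k-t_m^k),\qquad T_k=u^k+R_k .$$
Since $0<t_m\le s_m<u$, every term of $R_k$ is non-negative. The series converge locally uniformly, and differentiation gives
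$$g'/g=T_1,\qquad T_1'=-T_2,\qquad T_2'=-2T_3 .$$
As $T_1\ge u$, the function $g$ increases strictly from $0$ to $\infty$. Let $z(w)$ be its inverse, which is continuous for $w\ge0$ and smooth for $w>0$.

Consider $F(w)=w\,z(w)$. With $D=w\,d/dw$, and with the $T_k$ evaluated at $y=z(w)$, the chain rule gives
$$Dz=\frac1{T_1},\qquad D^2z=\frac{T_2}{T_1^3},\qquad D^3z=\frac{3T_2^2-2T_1T_3}{T_1^5}.$$
Moreover,
$$F''=\frac{Dz+D^2z}{w},\qquad F'''=\frac{D^3z-Dz}{w^2}.$$
So $F''>0$, and $F'''\le0$ is equivalent to
$$3T_2^2-2T_1T_3\le T_1^4. \tag{8}$$

To prove (8), we use the two estimates
$$R_2\le2uR_1,\qquad 3R_2^2\le4R_1R_3. \tag{9}$$
The first holds term by term. The second also holds for each term separately: this is clear for $(b-1)/y^k$, and
$$4(s-t)(s^3-t^3)-3(s^2-t^2)^2=(s-t)^4\ge0 .$$
It passes to the sums by the Cauchy–Schwarz inequality.

Now expand:
$$3T_2^2-2T_1T_3=u^4-2u^3R_1+(6u^2R_2-2uR_3)+(3R_2^2-2R_1R_3).$$
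By (9),
$$6u^3R_1+2uR_3\ge 4\sqrt3\,u^2\sqrt{R_1R_3}\ge6u^2R_2,$$
so the first bracket is at most $6u^3R_1$. Again by (9), the second bracket is at most $\frac32R_2^2\le6u^2R_1^2$. Hence
$$3T_2^2-2T_1T_3\le u^4+4u^3R_1+6u^2R_1^2\le(u+R_1)^4 .$$
The last inequality is strict when $R_1>0$, which is the case for $B>2$. This proves the following.

**Lemma 1.** *For $B\ge2$, the function $F(w)=w\,g^{-1}(w)$ satisfies $F''>0$ and $F'''\le0$ on $(0,\infty)$. For $B>2$ it satisfies $F'''<0$.*

## 4 Counting the Extremal Signals

Let $AB=Q$ and $B\ge2$, and normalize at a pivot as in Section 2. All rows of blocks through the pivot lie in
$$X=\{i:U_{ij_0}=M\},\qquad |X|\le Q .$$
Let $\mathcal F$ be any non-empty family of $A\times B$ blocks through the pivot, and let $Y$ be the union of their column sets. Define the *width* of $\mathcal F$ as $y=|Y|/B$. Row $i_0$ equals $M$ on $Y$, so $1\le y\le A$.

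We shall show, by induction on $L=|\mathcal F|$, that
$$L\le g(y). \tag{10}$$
If $y=1$, all members have the same column set, so $L=1=g(1)$. Suppose from now on that $y>1$ and $L\ge g(y)$. We must prove that $L=g(y)$.

For $i\in X$, let $\mathcal F_i$ consist of the members that contain row $i$. Let $Y_i$ be the union of their column sets, and put
$$p_i=|\mathcal F_i|/L,\qquad y_i=|Y_i|/B .$$
If $|X|<Q$, add dummy indices with $p_i=y_i=0$, so that sums over all $i$ have exactly $Q$ terms.

**Moments of the $p_i$.** Every block has $A$ rows, so
$$\frac1A\sum_i1=B,\qquad\frac1A\sum_ip_i=1. \tag{11}$$
Let $q_j$ be the fraction of members that contain column $j$. Then $q_{j_0}=1$, and the other $By-1$ numbers $q_j$, $j\in Y$, sum to $B-1$. Average (4) over all ordered pairs of members and apply Cauchy–Schwarz, as in the Johnson bound of coding theory. This gives
$$\frac1A\sum_ip_i^2=\frac1B\sum_jq_j^2\ge\frac1B\Big(1+\frac{(B-1)^2}{By-1}\Big)=\frac{B+y-2}{By-1}. \tag{12}$$

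**The average width.** If $j\in Y_i$, then $U_{ij}=M$. For any member $I\times J$, inequality (5) therefore yields
$$\sum_{i\in I}|Y_i|\le AB+(|Y|-B)\frac A2 .$$
Dividing by $AB$ and averaging over the members, we get
$$\frac1A\sum_ip_iy_i\le\frac{y+1}2. \tag{13}$$

**The induction hypothesis.** Put $f(p)=p\,z\big(p\,g(y)\big)$ for $0\le p\le1$. If $0<p_i<1$, then (10) applies to the smaller family $\mathcal F_i$ and gives
$$y_i\ge z(p_iL)\ge z\big(p_i\,g(y)\big).$$
If $p_i=1$, then $y_i=y=f(1)$. Thus, for all $i$,
$$p_iy_i\ge f(p_i). \tag{14}$$
Since $y>1$, there are at least two members, and they have different row sets. So some $p_i$ lies strictly between $0$ and $1$. For that index, (14) is strict if $L>g(y)$.

**Comparison with two points.** We now bound $\sum_if(p_i)$ from below using only (11) and (12). The tool is the classical one for moment problems, a polynomial minorant obtained by Hermite interpolation [10]. Let
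$$p_*=\frac{y-1}{By-1}\in(0,1).$$
Consider the measure with mass $1/y$ at $1$ and mass $B-1/y$ at $p_*$. Its total mass is $B$, and its first two moments are
$$\frac1y+\Big(B-\frac1y\Big)p_*=1,\qquad \frac1y+\Big(B-\frac1y\Big)p_*^2=\frac{B+y-2}{By-1}. \tag{15}$$
By (7), $f(p_*)=p_*\,y/2$. Hence
$$\frac1yf(1)+\Big(B-\frac1y\Big)f(p_*)=1+\frac{y-1}{y}\cdot\frac y2=\frac{y+1}2. \tag{16}$$

Let $P$ be the quadratic polynomial with
$$P(p_*)=f(p_*),\qquad P'(p_*)=f'(p_*),\qquad P(1)=f(1).$$
Since $f(p)=F(p\,g(y))/g(y)$, Lemma 1 gives $f''>0$ and $f'''\le0$. The leading coefficient of $P$ is a second divided difference of $f$, and so is positive. For each $p\in[0,1]$, the interpolation remainder formula gives a $\xi\in(0,1)$ with
$$f(p)-P(p)=\frac{f'''(\xi)}6\,(p-p_*)^2(p-1)\ge0. \tag{17}$$
This includes $p=0$, because the proof by Rolle's theorem needs only continuity at that endpoint.

Combining (11)–(17), we obtain
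$$\begin{aligned}\frac{y+1}2&\ge\frac1A\sum_ip_iy_i\ge\frac1A\sum_if(p_i)\ge\frac1A\sum_iP(p_i)\\&\ge\frac1yP(1)+\Big(B-\frac1y\Big)P(p_*)=\frac{y+1}2.\end{aligned} \tag{18}$$
Every inequality here is therefore an equality. In particular (14) is never strict, so $L=g(y)$. This proves (10).

Since $y\le A$, each pivot lies in at most $G(A,B)$ blocks of size $A\times B$. This also holds for $B=1$, where $J=\{j_0\}$ and $G(A,1)=1$. There are at most $NQ$ pivots, and each block contains exactly $Q$ of them. Counting the incidences gives our main result.

**Theorem 1.** *For every pair of orthonormal bases of $\mathbb C^N$ and all positive integers $A,B$ with $AB=1/M^2$,*
$$n(A,B)\le N\,G(A,B).$$

As $\Pi$ is increasing and less than $1$ on $[1,\infty)$, and $1/\Pi(1)<3.47$, a simpler form of the bound is
$$n(A,B)<3.47\,N\,2^{\log A\,\log B}. \tag{19}$$

## 5 Uniqueness of the Best Pair

Call a family *tight* if equality holds in (10). Suppose that $B\ge3$ and that $\mathcal F$ is tight, of width $y>1$. Then (18) holds with equality throughout.

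Now $f'''<0$, so (17) forces every $p_i$ to equal $p_*$ or $1$. In particular there are no dummy indices, and $|X|=Q$. Comparing (11) with (15) shows that exactly $A/y$ of the $p_i$ equal $1$. For every other row, equality in (14) gives $y_i=y/2$, and (7) gives $|\mathcal F_i|=g(y/2)$. We record this as follows.

**Lemma 2.** *Let $B\ge3$, and let $\mathcal F$ be tight, of width $y>1$. Then $|X|=Q$, and exactly $A/y$ rows are common to all members of $\mathcal F$. For every other $i\in X$, the family $\mathcal F_i$ is non-empty and tight, of width $y/2$.*

Assume now that $A,B\ge3$ and $n(A,B)=N\,G(A,B)$. Equality in the incidence count means that every row contains $Q$ pivots, each lying in $G(A,B)$ blocks. Fix a pivot, and let $\mathcal F$ be the family of all $A\times B$ blocks through it. By (10) it is tight, of width $A$. Thus $|Y|=Q$, and row $i_0$ of $U$ is $M\mathbf 1_Y$.

By Lemma 2, $i_0$ is the only common row, and every other row in $X$ equals $M$ on at least $Q/2$ columns of $Y$. Such a row is orthogonal to row $i_0$. It must therefore equal $M$ on half of $Y$ and $-M$ on the other half. Having unit norm, it vanishes outside $Y$. So the $X\times Y$ submatrix is a direct summand of $U$, equal to $M$ times a real Hadamard matrix. Denote the rows of this Hadamard matrix by $h_i\in\{\pm1\}^Y$, with $h_{i_0}=\mathbf 1$.

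Take distinct $i_1,i_2\in X\setminus\{i_0\}$. The family $\mathcal F_{i_1}$ is tight, of width $A/2>1$, so its only common rows are $i_0$ and $i_1$. Its members containing $i_2$ therefore form a non-empty tight family of width $A/4$. In particular $A\ge4$.

This last family has exactly four common rows $i_0,i_1,i_2,i_3$. For $A>4$ this follows from Lemma 2, and for $A=4$ the family is a single block. The four rows equal $1$ on the $Q/4$ columns that the family covers.

By orthogonality, $h_{i_0}+h_{i_1}+h_{i_2}+h_{i_3}$ has squared norm $4Q$. Those $Q/4$ columns already contribute $4Q$, so the sum vanishes on all other columns. Every column thus has an even number of minus signs in these four rows, which means that
$$h_{i_1}h_{i_2}=h_{i_3}\qquad\text{entrywise}.$$

The $Q$ rows $h_i$ therefore form a group in which every element has order at most two. Hence $Q=2^k$ and the group is $\mathbb F_2^k$. The columns are $Q$ distinct characters of this group, so the summand is $W_k$ up to ordering. This last step is the familiar recognition of Sylvester's matrix from quadruples of rows; see [8] for related characterizations.

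Every row of $U$ belongs to such a summand. The summands have no zero entries, so any two are equal or disjoint. Conversely, by (6), a direct sum of $N/Q$ copies of $W_k$ attains the bound. We have proved the following.

**Theorem 2.** *Let $A,B\ge3$ and $AB=1/M^2$. Then $n(A,B)=N\,G(A,B)$ if and only if $AB=2^k$ for an integer $k$ and $\Phi^*\Psi$ is a direct sum of copies of $W_k$, after reordering the basis vectors and multiplying them by phases.*

The restriction on $A,B$ is needed. We have $G(2,B)=2B-1$, and every normalized real Hadamard matrix attains the bound for $A=2$, through the signals $\phi_i\pm\phi_{i'}$.

Next we sum over the types. If $Q=2^k$, the types are $(2^a,2^{k-a})$, and for $k\ge4$ Theorem 2 applies to $(4,Q/4)$. For a general integer $Q\le N$, the number of types is the number of divisors of $Q$, which is at most $N^{o(1)}$. In (19) we also have $\log A\log B\le\frac14\log^2N$. This gives the following.

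**Corollary.** *If $1/M^2=2^k$ for an integer $k$, there are at most $N\sum_{a=0}^k\binom ka_2$ extremal signals up to scaling. For $k\ge4$, equality holds exactly for the pairs in Theorem 2. For arbitrary $M$ there are at most $N^{\frac14\log N+1+o(1)}$ extremal signals.*

By (6), the spike–Walsh pair has at least $N\,2^{\lfloor k^2/4\rfloor}\ge2^{-1/4}N^{\frac14\log N+1}$ extremal signals. So both terms of the exponent are best possible.

For a numerical example, take $N=16$ and $M=1/4$. Spikes and complex sinusoids have $80$ extremal signals, of which $16$ have type $(4,4)$. The largest possible numbers are $1072$ and $560$, and only the spike–Walsh pair reaches either of them.

## 6 Sparse Representations at the Uniqueness Threshold

The uniqueness theorem of [1] covers representations with fewer than $1/M$ terms. Suppose that $K=1/M$ is an integer, and allow $K$ terms. Call $\{\gamma,\gamma'\}$ an *ambiguous pair* if
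$$\gamma\ne\gamma',\qquad[\Phi\ \Psi]\gamma=[\Phi\ \Psi]\gamma',\qquad\|\gamma\|_0,\|\gamma'\|_0\le K .$$
Write $\gamma-\gamma'=(\alpha,-\beta)$, so that $\Phi\alpha=\Psi\beta$. If this signal has type $(A,B)$, then
$$2K\ge A+B\ge2\sqrt{AB}\ge2K .$$
It is therefore extremal of type $(K,K)$, and $\gamma,\gamma'$ have disjoint supports of size $K$. Conversely, each division of the $2K$ coefficients of such a signal into two equal parts gives an ambiguous pair. Up to a common scalar, there are thus exactly $\frac12\binom{2K}K\,n(K,K)$ ambiguous pairs.

Few of these can belong to one signal. Suppose $S$ has $L\ge3$ representations $\gamma_l=(x_l,v_l)$ with at most $K$ terms. For all $l\ne m$ we have $\|x_l\|_0+\|x_m\|_0=K$, so every $x_l$ and every $v_l$ has $K/2$ non-zero entries. By (2), all these entries have the same modulus. Scale $S$ so that all $x_l$ and $v_l$ are unit vectors.

On the block of $\gamma_l-\gamma_m$, equation (2) says that $U$ equals $\frac12(x_l-x_m)(v_m-v_l)^*$. Hence $x_l^*Uv_l=-\frac12$. Since $\Phi^*S=x_l+Uv_l$, we obtain
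$$\|S\|_2^2=1,\qquad x_l^*\Phi^*S=\tfrac12\quad\text{for every } l.$$
The $x_l$ are orthonormal, so Bessel's inequality gives $L\le4$. Together with Theorems 1 and 2, this proves the following.

**Theorem 3.** *Let $K=1/M$ be an integer. Up to scaling there are at most $\frac12\binom{2K}K N\,G(K,K)$ ambiguous pairs. For $K\ge3$, equality holds exactly for the pairs of bases in Theorem 2. No signal has more than four representations with at most $K$ terms.*

Four representations do occur. For $N=4$, $\Phi=\mathrm{Id}$ and $\Psi=\frac12\mathbf 1\mathbf 1^T-\mathrm{Id}$, we have $K=2$, and the four sums $\phi_l+\psi_l$ coincide.

## 7 Counting the Nearly Extremal Signals

Relations (4) and (5) require exact equality in the uncertainty principle. We now show that the leading exponent in (19) is stable without them. We approximate each signal from a few random rows, following Maurey's method [9], and keep track of the constant in the number of rows.

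Fix $\eta>0$ and suppose that $Q\le AB\le(1+\varepsilon)Q$. In this section, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$ for fixed $\eta$, uniformly in everything else. For a unit signal of type $(A,B)$, inequality (1) shows that $\|\alpha\|_1/\sqrt A$ and $\|\beta\|_1/\sqrt B$ are both $1-o(1)$. Therefore
$$\|\alpha-\sigma/\sqrt A\|_2=o(1),\qquad\|\beta-\tau/\sqrt B\|_2=o(1). \tag{20}$$

**Separation.** Suppose that two non-proportional unit signals of type $(A,B)$ are at distance at most $0.6$. By (20), their supports satisfy $|I\setminus I'|\le(0.36+o(1))A$ and $|J\setminus J'|\le(0.36+o(1))B$. The submatrix of $U$ on $(I\cup I')\times(J\cup J')$ then has squared Frobenius norm at most $1.36^2+o(1)$, which is less than $2$ for small $\varepsilon$. But this submatrix acts isometrically on the plane spanned by $\beta$ and $\beta'$, so its squared Frobenius norm is at least $2$. Hence such signals are more than $0.6$ apart.

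**Choice of a column.** Put $H=U/M$. By (20), the average of $\operatorname{Re}(\bar\sigma_iH_{ij}\tau_j)$ over $I\times J$ is $1-o(1)$. Choose a column $j_0\in J$ on which the average is at least as large, and multiply $S$ by a phase so that $\tau_{j_0}=1$. Since $|H_{ij}|\le1$,
$$\sum_{i\in I}|H_{ij_0}-\sigma_i|^2=o(1)\,A .$$
The set $X_0=\{i:|H_{ij_0}|\ge\frac12\}$ has at most $4AB$ elements, and $I_0=I\cap X_0$ has $(1-o(1))A$ elements.

Define vectors $r_i$ by $r_i(j)=H_{ij_0}\overline{H_{ij}}$. Their entries have modulus at most $1$, and $\|r_i\|_2^2\le AB$. Their mean over $I_0$ is
$$\mu=\frac{U^*\zeta}{M|I_0|},$$
where $\zeta$ is column $j_0$ of $H$, set to zero outside $I_0$. Since $\|\zeta/\sqrt A-\alpha\|_2=o(1)$ and $U^*\alpha=\beta$, we get
$$\|\mu-\tau\|_2^2=o(1)\,B. \tag{21}$$

**Sampling.** Choose $\lambda>0$ large, and then $\delta\in(0,\frac14)$ small, both depending only on $\eta$, so that
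$$\kappa:=\tfrac12(1+\delta)(1+e^{-2\lambda})e^{3\delta\lambda}\le2^{-1/(1+\eta)} .$$
Draw $t\ge1/\delta$ rows $i_1,\dots,i_t$ independently and uniformly from $I_0$, and let $\rho=\frac1t\sum_lr_{i_l}$. Obtain $\hat\tau$ from $\rho$ by setting to zero the entries of modulus less than $1-\delta$. We estimate $\mathbb E\|\hat\tau-\tau\|_2^2$ over three kinds of columns.

For $j\in J$, we have $|\hat\tau_j-\tau_j|\le|\rho_j-\tau_j|/\delta$ and
$$\mathbb E|\rho_j-\tau_j|^2\le2-2\operatorname{Re}(\bar\tau_j\mu_j)\le2|\mu_j-\tau_j| .$$
By (21) and Cauchy–Schwarz, these columns contribute $o(1)B$.

By (21) there are $o(1)B$ columns $j\notin J$ with $|\mu_j|>\delta$. Each contributes at most $1$.

Finally, let $j\notin J$ and $|\mu_j|\le\delta$. For unimodular $\omega$, the variable $Z=\operatorname{Re}(\omega\,r_{i_l}(j))$ lies in $[-1,1]$ and has $|\mathbb EZ|\le\delta$. By convexity,
$$\mathbb Ee^{\lambda Z}\le\tfrac12(1+\delta)(e^\lambda+e^{-\lambda}).$$
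By Markov's inequality, a sum of $t-1$ independent copies of $Z$ reaches $(1-3\delta)(t-1)$ with probability at most $\kappa^{t-1}$. Take a finite set of $C_\delta$ phases $\omega$ such that every complex $w$ has $\operatorname{Re}(\omega w)\ge(1-\delta)|w|$ for one of them. A union bound shows that each event
$$E_l=\Big\{\Big|\sum_{l'\ne l}r_{i_{l'}}(j)\Big|\ge(1-2\delta)t\Big\}$$
has probability at most $C_\delta\kappa^{t-1}$.

If $\hat\tau_j\neq0$, all the events $E_l$ occur, because $t\ge1/\delta$. Thus
$$|\hat\tau_j|^2\le\frac1t\sum_l|r_{i_l}(j)|^2\,\mathbf 1_{E_l}.$$
The event $E_l$ is independent of $i_l$. Summing over $j$, the columns of this third kind contribute at most $C_\delta\kappa^{t-1}AB$. This is at most $B/100$ for
$$t=\lceil(1+\eta)\log A\rceil+C',$$
where the integer $C'\ge1/\delta$ depends only on $\eta$.

**Counting.** These estimates and (20) give $\mathbb E\|\hat\tau/\sqrt B-\beta\|_2^2\le0.01+o(1)$. For small $\varepsilon$, therefore,
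$$\|\hat\tau/\sqrt B-\beta\|_2\le0.3$$
with probability at least $\frac12$.

The vector $\hat\tau$ is determined by the tuple $(j_0,i_1,\dots,i_t)$, and there are at most $N(4AB)^t$ possible tuples. Each signal, normalized as above, is approximated within $0.3$ by at least $\frac12(A/2)^t$ of them. By the separation property, no tuple serves two non-proportional signals. Hence $n(A,B)\le2N(8B)^t$. Substituting the value of $t$ gives the following.

**Theorem 4.** *For every $\eta>0$ there are $\varepsilon>0$ and $C$, depending only on $\eta$, such that every pair of orthonormal bases of $\mathbb C^N$ satisfies*
$$n(A,B)\le N\,(2AB)^C\,2^{(1+\eta)\log A\,\log B}\qquad\text{whenever } AB\le\frac{1+\varepsilon}{M^2}.$$

There are at most $N^2$ types. So for large $N$, at most $N^{(\frac14+\eta)\log N}$ signals come within the factor $1+\varepsilon$ of the uncertainty bound.

Some restriction on $ABM^2$ is necessary even for finiteness. When $M=1/\sqrt N$, all the signals $\phi_1+c\,\phi_2$ with $0<|c|<1$ have $AB=2/M^2$.

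## 8 Conclusions

The first question of this paper was how many signals can meet the uncertainty bound for a pair of bases. For each type with $AB=1/M^2$ we proved
$$n(A,B)\le N\,G(A,B),$$
and this bound is attained by some pair whenever $1/M^2$ is a power of two dividing $N$.

The second question was which pairs attain it. For $A,B\ge3$, they are exactly the direct sums of spike–Walsh pairs of order $AB$, up to ordering and phases. The same count limits the ambiguity of representations with $1/M$ terms, and its leading exponent changes arbitrarily little when $ABM^2$ is close enough to $1$.

When $1/M^2$ is not a power of two and $A,B\ge3$, our inequality is strict, and we have not determined the true maximum. For $N=2^k$, the spike–Walsh pair has the largest total number of extremal signals among pairs with $1/M^2$ a power of two. Among all pairs in that dimension, we have shown only that its total is within a factor $N^{o(1)}$ of the largest. Whether it is exactly the largest remains open.
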